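\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Multi-Principal Assistance from\\ Doubly Logarithmically Many Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-principal bandit apprentice game, $N$ strategic humans demonstrate arms to a robot. The robot decides which demonstrations to execute and finally pulls one of $M$ arms on behalf of the group. Fickinger et al.\ gave a mechanism with distortion $O(\sqrt{M\log M})$ that executes up to $M$ demonstrations per human. We show that distortion $1+\eps$ can be reached in dominant strategies, for any number of humans, with $O(\eps^{-1/2}\log(\eps^{-1}\log M))$ executed demonstrations per human. One executed demonstration per human already gives distortion $O(\log\log M)$. We also prove a matching impossibility result: for $1/\ln M\le\eps\le1$, the number of executed demonstrations needed for distortion $1+\eps$ is $\Theta(\eps^{-1/2}\log\log M)$. These bounds concern demonstrations that reward their demonstrator. If every pull rewards everyone, distortion $1+\eps$ is still possible, and $\Theta(M)$ pulls in total are necessary and sufficient.
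\end{abstract}

\section{Introduction}

An AI system that serves several people has to find out what each of them wants, and each of them has a reason to influence what it finds. \emph{Multi-principal assistance games} \cite{mpag} were introduced to study this form of the value alignment problem. They differ from elections because people express their preferences by acting. An action has consequences for the person who takes it, so a misleading demonstration can be costly. How much welfare can a designer recover by exploiting this cost?

Fickinger et al.\ \cite{mpag} study the question in the \emph{multi-principal bandit apprentice} (MPBA) game, where $N$ humans with unit-sum rewards over $M$ arms share control with a robot. They measure a mechanism by its \emph{distortion}, the worst-case ratio between the welfare of the best arm and the expected welfare of the arm that the robot finally pulls. Their efficiency theorem \cite[Theorem 9]{mpag} gives distortion $O(\sqrt{M\log M})$ by using demonstrations to elicit rankings. No rule based on rankings of the arms can do better than $\Omega(\sqrt M)$ \cite{boutilier}. To go further, the robot must learn how strong each preference is and act on that information without rewarding exaggeration.

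We determine how many executed demonstrations this takes. Our first result is an impossibility theorem. A human's choices reveal very little about the scale of her rewards on the arms that matter, and welfare depends on that scale. We show that for this reason, distortion $1+\eps$ requires $\Omega(\eps^{-1/2}\log\log M)$ executed demonstrations per human when $\eps\ge1/\ln M$, even if communication is unlimited.

We then match this bound with the \emph{takeover mechanism}. Each human picks tasks from a few menus that she cannot influence. The robot finds a task that everybody has picked and performs it once in their place. This leaves each human's payoff unchanged, so she has no reason to lie. The difficulty is to design a short list of menus from which all humans, each acting in her own interest, will pick the same nearly optimal arm. Our construction lowers the distortion from $O(\sqrt{M\log M})$ to $1+\eps$. For fixed $\eps$, it also lowers the number of executed demonstrations per human from $M$ to $O(\log\log M)$. It uses more communication than the earlier mechanism, namely $\mathrm{poly}(M,1/\eps)$ unexecuted proposals per human.

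\subsection{Related Work}

\paragraph{Value Alignment.} Assistance games with one human are due to Hadfield-Menell et al.\ \cite{cirl}. The multi-principal model, and the idea of creating incentives by executing only some demonstrations, come from Fickinger et al.\ \cite{mpag}. Their mechanism is listed in full in a companion paper \cite{collegial}. We know of no later improvement of its distortion in this model.

\paragraph{Voting Theory.} Distortion was introduced by Procaccia and Rosenschein \cite{pr}. Boutilier et al.\ \cite{boutilier} proved the $O(\sqrt{M\log M})$ bound for harmonic scores and the $\Omega(\sqrt M)$ bound for all ordinal rules. Ebadian et al.\ \cite{ebadian} attain $O(\sqrt M)$ when incentives are ignored, and Bhaskar et al.\ \cite{bhaskar} show that $\Theta(\sqrt{M\log M})$ is optimal for truthful ordinal rules. Recently, Amanatidis et al.\ \cite{queries} obtained distortion $1+\eps$, for fixed $\eps$, from rankings and $O(\log M)$ value queries per voter. They limit information and assume honest answers. In our setting information is free, and we limit the resource that makes the answers honest.

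\paragraph{Mechanism Design.} Gibbard's theorem \cite{gibbard} severely restricts dominant-strategy mechanisms whose only output is a lottery, and several substitutes for money have been proposed. Fotakis et al.\ \cite{fotakis} approach the optimal welfare with an oracle that verifies the reports of $O(\log M)$ agents. Our robot cannot verify anything. Nissim et al.\ \cite{nissim} combine the exponential mechanism \cite{mt} with restrictions on how agents may use the outcome, and obtain an additive error that vanishes in large populations. Our guarantee is multiplicative and holds for every $N$. We borrow two ideas from that line of work: noise limits the influence of a small participant, and a random test makes honesty strictly optimal. Cole et al.\ \cite{cole} implement the maximizer of a weighted product of utilities by rescaling each agent's allocation, so that the logarithm of the scale acts as a payment. Our weighted menus rest on the same principle. What we add is a way to approximate the \emph{sum} of utilities with doubly logarithmically many such menus, and a proof that this number is needed.

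\section{Impossibility Result for Learning from Few Demonstrations}

\subsection{Bandit Apprentice with a Budget}

There are $N\ge2$ humans and $M\ge2$ arms. Human $h$ has a private reward vector $R_h\in\R_+^M$ with $\sum_aR_h(a)=1$. The welfare of arm $a$ is $W(a)=\sum_hR_h(a)$, and $W^*=\max_aW(a)\ge N/M$. We write $\ev_a$ for the unit vector of arm $a$ and $\one$ for the all-ones vector, and we set
\[
H=1+\ln M,\qquad n=\min\{N,H\}.
\]
All constants in asymptotic notation are absolute.

In each round of the learning phase, the robot calls on a human, she proposes an arm, and the robot executes or declines the proposal. A declined proposal yields no reward. Eventually the robot stops and pulls an arm $a_R$, which rewards everyone. A \emph{mechanism} $\mathcal M$ is a publicly known randomized policy for the robot. Each human observes only her own rounds.

A strategy profile determines the distribution $p$ of $a_R$. It also determines the vector $x_h\in\R_+^M$ of expected numbers of executed demonstrations of each arm by $h$. Her expected utility is the undiscounted sum
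\begin{equation}\label{eq:utility}
U_h=\langle R_h,\;x_h+p\rangle .
\end{equation}
Thus a demonstration rewards its demonstrator, as in \cite[Eq.~(1)]{mpag} and \cite[Section 3.2]{collegial}. The utility in \cite[Section 3.3]{mpag} can also be read as giving every human the reward of every pull. We treat that version in Section~\ref{sec:shared}.

\begin{definition}[Budget]
A mechanism has budget $B$, a positive integer, if it never executes more than $B$ demonstrations of any one human.
\end{definition}

\begin{definition}[Straightforwardness and distortion]
A mechanism is straightforward if every human $h$ has a dominant strategy $\psi_h^*(R_h)$ for every $R_h$. With these strategies, its distortion is
\[
\triangle(\mathcal M)=\sup_{R_1,\dots,R_N}\frac{W^*}{\E\,W(a_R)} .
\]
\end{definition}

All our bounds hold for every selection of dominant strategies.

\begin{example}[Eliciting rankings]
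The mechanism of \cite{mpag,collegial} executes a proposal when the human has not proposed that arm before, and may stop at random after each pass through the humans. It selects $a_R$ uniformly if it stops early and by harmonic scores otherwise. Its budget is $M$.
\end{example}

\subsection{Hardness of Efficient Assistance}

The next theorem bounds the budget of any mechanism with low distortion. All proofs are in the appendix.

\begin{theorem}\label{thm:lower}
Let $m,J$ be integers with $3\le m\le\min\{N,J\}$ and $M\ge4NJ^{4m}$. Let $\mathcal M$ be a straightforward mechanism with budget $B$.
\begin{itemize}
\item[(a)] If $\triangle(\mathcal M)\le1+\eps$ with $1/J\le\eps\le1/64$, then $\displaystyle B+1\ge\frac{\ln(m-1)}{576\sqrt\eps}$.
\item[(b)] If $\triangle(\mathcal M)\le D$, then $\displaystyle B+1\ge\frac{\ln(m-1)}{180\,D\ln(4D)}$.
\end{itemize}
\end{theorem}

One can take $m=N$ of order $\sqrt{\ln M}$ and $J$ of order $\ln M$. Any constant distortion therefore requires budget $\Omega(\log\log M)$. The proof uses only a bound on the expected number of executions. It also applies to ex post equilibria and to mechanisms with arbitrary messages.

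To see the idea, suppose that a human spreads part of her unit of reward thinly over irrelevant arms. Changing that part rescales her rewards on the relevant arms and leaves her preferences almost unchanged. The robot must give her essentially the same vector $x_h+p$ at every scale. This vector must therefore cover all the arms that the robot pulls as her scale varies, and we construct profiles in which there are many such arms.

\section{Mechanism Design with Few Demonstrations}

We now build a mechanism that matches Theorem~\ref{thm:lower}(a). Fix $\eps\in(0,1]$ and put
\[
\eta=\eps/28,\qquad Q=\lceil M^2/\eta^2\rceil,\qquad \Gamma=\{1/Q,\,2/Q,\,\dots,\,8\}.
\]

\subsection{Voting by Ranking Offers}

An \emph{offer} is a pair $(a,\lambda)$ of an arm and a quantity $\lambda\in\Gamma$. It stands for $\lambda$ pulls of $a$ in expectation and is worth $\lambda R_h(a)$ to human $h$. A strict ranking of all offers is \emph{sincere} for $R_h$ if it lists them in nonincreasing order of worth. A \emph{ballot} is a ranking that is sincere for some unit-sum reward vector. The robot fixes one such vector for each ballot in advance. We denote the ballot of $h$ by $b_h$ and the associated vector by $\hat R_h$, and we define $\hat W$ and $\hat W^*$ from these vectors.

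Humans can spell out ballots with declined proposals, so it suffices to design a rule on ballots.

\begin{lemma}\label{lem:implement}
Suppose a rule assigns to each ballot profile $b$ a lottery $p(b)$ and vectors $x_h(b)\ge0$ with $\|x_h(b)\|_1\le B$. Suppose that for all $h$, $R_h$ and $b_{-h}$, the maximizers of $b_h\mapsto\langle R_h,x_h(b)+p(b)\rangle$ are exactly the sincere ballots. Then there is a straightforward mechanism with budget $B$ that collects ballots and draws $a_R$ from $p(b)$. In it, every strategy that may submit an insincere ballot is strictly dominated.
\end{lemma}

Sincere ballots nearly determine the welfare of every arm.

\begin{lemma}\label{lem:estimate}
If all ballots are sincere, then $|\hat W(a)-W(a)|\le\eta W^*$ for every arm $a$.
\end{lemma}

To make incentives strict we use a \emph{test}. Draw two distinct offers uniformly at random, let $(a,\lambda)$ be the one that $b_h$ ranks higher, and put $\theta(b_h)=\E[\lambda\ev_a]/8$. Then $\|\theta(b_h)\|_1\le1$. A ballot maximizes $\langle R_h,\theta(b_h)\rangle$ if and only if it orders every pair of offers consistently with $R_h$, that is, if and only if it is sincere.

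\subsection{The Takeover Mechanism}

A \emph{menu} is a nonempty set of offers, all with quantity at least $1$. A human's \emph{pick} from a menu is the offer in it that her ballot ranks highest. Her \emph{favorite} arm is the arm she picks from $\{(a,1):1\le a\le M\}$.

\begin{example}[Agreement through menus]
Take the profile $R_1=(0.6,0.4,0)$, $R_2=(0,0.4,0.6)$ from \cite{collegial}. Offer each human quantities proportional to the other's rewards: $\{(2,1),(3,1.5)\}$ to the first and $\{(1,1.5),(2,1)\}$ to the second. Each of them then maximizes the product $R_1(a)R_2(a)$, and both pick arm $2$.
\end{example}

In general, a menu makes a human maximize an expression $c(a)+s\ln R_h(a)$. We therefore approximate welfare by a score that is convex and piecewise linear in $\ln R_h(a)$, and we use one menu for each slope $s$. Let $\mathcal S=\{e^{j\sqrt\eta}:j\in\mathbb Z\}$. For $t>0$ define
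\[
\ell_s(t)=s\bigl(1+\ln(t/s)\bigr),\qquad f(t)=\max_{s\in\mathcal S}\ell_s(t),
\]
and put $f(0)=0$. For a guess $V>0$ of the optimal welfare, define
\[
g_V(t)=\max\{0,\;f(t)-\eta V/N\},\qquad \tau_V=\eta V/H .
\]

\paragraph{Menus.} The robot draws independent exponential variables $Z_1,\dots,Z_M$ of mean $1$, common to all humans. For human $h$, let $C_h=\max_a\sum_{i\ne h}\hat R_i(a)>0$. She receives three basic menus:
\begin{itemize}
\item[(M1)] the default menu $\{(1,1)\}$;
\item[(M2)] the menu $\{(a,1):1\le a\le M\}$;
\item[(M3)] the menu $\{(a,1)\}$, where $a$ is the favorite arm of the human $i\ne h$ with the largest $\|\hat R_i\|_\infty$, ties being broken by index.
\end{itemize}
In addition, for every $V\in\{2^j:j\in\mathbb Z\}$ with $C_h\le V\le2C_h/\eta$, let
\begin{equation}\label{eq:c}
c(a)=\sum_{i\ne h}g_V(\hat R_i(a))+\tau_VZ_a,\qquad c^*=\max_ac(a),
\end{equation}
and give her the following menus:
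\begin{itemize}
\item[(M4)] for each arm $a$ with $c(a)\ge c^*-\tau_V$, the menu $\{(a,1)\}$;
\item[(M5)] for each $s\in\mathcal S$ with $\frac12\max\{\eta V/n,\;V/4-C_h\}\le s\le2V$, the menu
\[
\{(a,\lambda_a):c(a)\ge c^*-2s\},
\]
where $\lambda_a$ is $\exp\bigl(2+(c(a)-c^*)/s\bigr)\in[1,e^2]$ rounded up to $\Gamma$.
\end{itemize}
None of her menus depends on her own ballot.

\paragraph{Outcome.} Let $Y_h$ be the sum of $\lambda\ev_a$ over her picks $(a,\lambda)$, one from each menu. Call an arm \emph{common} if every human picks it at least once. Arm $1$ is always common. Let $a_R$ be the common arm with the largest $\hat W$, ties being broken by index. Quantities in menus are at least $1$, so $Y_h\ge\ev_{a_R}$ for every $h$. The takeover mechanism is obtained by applying Lemma~\ref{lem:implement} to the rule
\begin{equation}\label{eq:rule}
p(b)=\E_Z[\ev_{a_R}],\qquad x_h(b)=\E_Z[Y_h-\ev_{a_R}]+\theta(b_h).
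\end{equation}

\subsection{Near-Optimal MPBA}

Our main result shows that these menus are few and that they almost always produce a good common arm.

\begin{theorem}\label{thm:main}
For all $N,M\ge2$ and $\eps\in(0,1]$, the takeover mechanism is straightforward, and submitting an insincere ballot is strictly dominated. Its distortion is at most $1+\eps$, and its budget is
\[
O\!\left(\frac1{\sqrt\eps}\,\log\frac{n}{\eps}\right),\qquad n=\min\{N,\,1+\ln M\}.
\]
\end{theorem}

The double logarithm arises as follows. Noise of scale $\eta V/H$ costs little welfare, and it lets the robot anticipate the winner without consulting a human whose stake in it is below that scale. The remaining stakes span a ratio of order $\eps^{-1}\log M$, which a geometric grid of slopes covers in logarithmically many steps. If humans can watch each other's rounds, sincere play remains an ex post equilibrium, since a sincere ballot is optimal against every $b_{-h}$.

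Together with Theorem~\ref{thm:lower}, this determines the optimal budget.

\begin{corollary}\label{cor:tight}
If $N\le\sqrt M$ and $1/n\le\eps\le1$, the least budget of a straightforward mechanism with distortion at most $1+\eps$ is $\Theta(\eps^{-1/2}\log n)$. In the worst case over $N$, it is $\Theta(\eps^{-1/2}\log\log M)$ for large $M$ and $1/\ln M\le\eps\le1$.
\end{corollary}

For smaller budgets we obtain the optimal distortion up to a logarithm of the distortion itself.

\begin{corollary}\label{cor:small}
For every $B\ge1$ there is a straightforward mechanism with budget $B$ and distortion $O(1+(\log n)/B)$. In particular, budget $1$ gives distortion $O(\log\log M)$. If $N\le\sqrt M$, the distortion $D$ of every straightforward mechanism with budget $B$ satisfies $D\ln(4D)=\Omega((\log n)/B)$.
\end{corollary}

\subsection{MPBA with Shared Rewards}\label{sec:shared}

Suppose now that every executed pull rewards every human, and that the robot may also pull arms itself during learning, as in \cite[Section 3.1]{mpag}. Then $U_h=\langle R_h,x+p\rangle$, where $x$ counts in expectation all pulls executed before $a_R$. A mechanism has \emph{total budget} $T$ if there are never more than $T$ such pulls.

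\begin{theorem}\label{thm:shared}
With shared rewards, the following hold.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1]$, some straightforward mechanism has total budget $M$ and distortion at most $1+\eps$.
\item[(b)] For $1\le T\le M$, some straightforward mechanism has total budget $T$ and distortion $O(\sqrt{(M\log M)/T})$.
\item[(c)] For $T<M$ and $N=\lceil\sqrt{M(T+1)}\rceil$, every straightforward mechanism with total budget $T$ has distortion at least $\frac15\sqrt{M/(T+1)}$.
\end{itemize}
\end{theorem}

The $O(\sqrt{M\log M})$ bound thus improves to $1+\eps$ under this reading as well. The mechanism in (a) is crude: it pulls all the other arms first, so that nobody cares which arm comes last. By (c), a linear number of pulls cannot be avoided. The much smaller budget of Theorem~\ref{thm:main} depends on compensating different humans with different arms.

\section{Conclusion and Future Work}

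We have shown that a robot can choose a nearly welfare-maximizing arm for strategic humans without money, verification or a prior. For fixed accuracy, $\Theta(\log\log M)$ executed demonstrations per human are necessary and sufficient.

Several questions remain. With budget $1$, our bounds place the optimal distortion between $\Omega(\log\log M/\log\log\log M)$ and $O(\log\log M)$. We have not tried to minimize the number of declined proposals, which would matter for impatient or noisy humans. Like the earlier work, we evaluate only the robot's final action. It would be useful to have similar guarantees for cumulative regret and for environments with states.

\appendix

\section{Proof of Theorem \ref{thm:lower}}

Put $k=B+1$. Fix a human $h$ and the rewards of the others. For a nonzero $v\in\R_+^M$, let $y(v)$ be the vector $x_h+p$ that results when $R_h=v/\|v\|_1$ and everybody plays the selected dominant strategy. Then $y(v)\ge0$ and $\|y(v)\|_1\le k$. Dominance gives $\langle v,y(v)\rangle\ge\langle v,y(v')\rangle$. Adding the same inequality with $v$ and $v'$ exchanged, we get
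\begin{equation}\label{eq:monotone}
\langle v-v',\,y(v)-y(v')\rangle\ge0 .
\end{equation}
The map $y$ may be discontinuous, but near a randomly perturbed point it has a small envelope.

\begin{lemma}\label{lem:envelope}
Let $A$ be a set of $K$ arms and $v^0\in\R_+^M$. Let $v=v^0+K^{-2}\zeta$, where $\zeta$ is uniform on $\{1,\dots,K\}^A$ and zero outside $A$. For $a\in A$ put $\bar y_a(v)=y_a(v+K^{-2}\ev_a)+k/K$. Then $\E\sum_{a\in A}\bar y_a(v)\le3k$. Moreover, $y_a(v')\le\bar y_a(v)$ whenever all coordinates of $v'-v$ lie in $[0,K^{-3}]$.
\end{lemma}

\begin{proof}
The laws of $\zeta$ and $\zeta+\ev_a$ are at total variation distance $1/K$, and $0\le y_a\le k$. So $\E\,\bar y_a(v)\le\E\,y_a(v)+2k/K$. Summing over $A$ gives the first claim. For the second, apply \eqref{eq:monotone} to $v''=v+K^{-2}\ev_a$ and $v'$:
\[
K^{-2}\bigl(y_a(v')-y_a(v'')\bigr)\le\langle v'-v,\;y(v')-y(v'')\rangle\le K^{-3}k.\qedhere
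\]
\end{proof}

\paragraph{The random profile.} Fix $\gamma\in(0,1/2]$, to be chosen later. Let $L=\ln(m-1)$ and $\xi_j=e^{jL/J}\in[1,m-1]$ for $j=1,\dots,J$. Identify $K=J^m$ of the arms with the vectors in $A=\{\xi_1,\dots,\xi_J\}^m$. The hypotheses give $M\ge4NK^4$ and $m/K\le J^{-2}$. For $a\in A$ and $h\le m$, let $\sigma_h(a)=a_h/\|a\|_1$.

For each $h\le m$ draw $\zeta_h$ as in Lemma~\ref{lem:envelope}, and draw $z_h$ with $\Pr[z_h=\xi_j]=\kappa/\xi_j$, where $\kappa$ is the normalizing constant. All draws are independent. Then $z=(z_1,\dots,z_m)\in A$ and $\E\|z\|_1=mJ\kappa$. Define
\[
v_h(a)=\sigma_h(a)^\gamma+K^{-2}\zeta_h(a)\quad(a\in A),\qquad t_h=\frac{z_h^{1-\gamma}}{2mK},
\]
with $v_h=0$ outside $A$. On $A$, human $h\le m$ has rewards $t_hv_h$. These sum to less than $1$, since $v_h\le2$. She spreads the rest of her reward evenly outside $A$. Humans $h>m$ spread all their reward evenly outside $A$. Every human thus values each arm outside $A$ at no more than $2/M$.

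Let $p$ be the robot's lottery on this profile. For $h\le m$, the vector $R_h/t_h-v_h$ vanishes on $A$, and its other coordinates lie in $[0,4mK/M]\subseteq[0,K^{-3}]$. Apply Lemma~\ref{lem:envelope} conditionally on $(z_{-h},\zeta_{-h})$, and recall that $p\le x_h+p$. We obtain random variables $\bar y_{h,a}$ that \emph{do not depend on $z_h$} and satisfy
\begin{equation}\label{eq:cover}
p_a\le\bar y_{h,a}\quad(a\in A),\qquad \E\sum_{a\in A}\bar y_{h,a}\le3k .
\end{equation}

\paragraph{Consequences of low distortion.} Suppose $\triangle(\mathcal M)\le D$. Put
\[
\omega=\frac{\|z\|_1^{1-\gamma}}{2mK},\qquad F(z,a)=\sum_{h\le m}\sigma_h(z)^{1-\gamma}\sigma_h(a)^\gamma .
\]
Since $t_h=\omega\,\sigma_h(z)^{1-\gamma}$, every $a\in A$ satisfies $\omega F(z,a)\le W(a)\le\omega(F(z,a)+m/K)$. In particular $W^*\ge W(z)\ge\omega$. Arms outside $A$ have welfare at most $2N/M\le1/(2K^2)\le\omega m/K$. Hence, for every realization of the profile,
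\begin{equation}\label{eq:F}
\sum_{a\in A}p_aF(z,a)\ge1/D-J^{-2}.
\end{equation}
Define a finitely supported measure $\nu$ on $\R$ by
\[
\nu(I)=\frac1{mJ\kappa}\,\E\sum_{h\le m}\sum_{a\in A}z_h\,p_a\;\mathbb I\!\left[\ln\frac{\sigma_h(a)}{\sigma_h(z)}\in I\right].
\]
Substitute $z_h=\|z\|_1\sigma_h(z)$. Using $\sum_h\sigma_h=1$, $\E\|z\|_1=mJ\kappa$ and \eqref{eq:F}, we get
\begin{equation}\label{eq:moments}
\nu(\R)\le1,\qquad\int e^r\,d\nu(r)\le1,\qquad\int e^{\gamma r}\,d\nu(r)\ge1/D-J^{-2}.
\end{equation}

\paragraph{Consequences of a small budget.} We claim that every interval $I$ of length $|I|\ge L/J$ satisfies
\begin{equation}\label{eq:spread}
\nu(I)\le9k|I|/L .
\end{equation}
Fix $h$, $a$ and $z_{-h}$. For $z_h\in[1,m-1]$ we have $z_h\le\sum_{i\ne h}z_i$. The derivative of $\ln\sigma_h(z)$ with respect to $\ln z_h$ is therefore $1-\sigma_h(z)\ge1/2$. So the $J$ possible values of $\ln\sigma_h(z)$ are at least $L/(2J)$ apart. The indicator in the definition of $\nu(I)$ then equals $1$ for at most $1+2J|I|/L\le3J|I|/L$ values of $z_h$. Now bound $p_a$ by $\bar y_{h,a}$ and average over $z_h$ first. Since $\xi_j\Pr[z_h=\xi_j]=\kappa$ for every $j$,
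\[
\nu(I)\le\frac1{mJ\kappa}\sum_{h\le m}\kappa\cdot\frac{3J|I|}L\cdot\E\sum_{a\in A}\bar y_{h,a}.
\]
With \eqref{eq:cover}, this proves \eqref{eq:spread}.

\paragraph{Part (a).} Take $\gamma=1/2$ and $D=1+\eps$. By \eqref{eq:moments}, $\int e^{r/2}d\nu\ge1-2\eps$, and so $\int(e^{r/2}-1)^2d\nu\le4\eps$. Cauchy--Schwarz gives $\nu(\R)\ge(1-2\eps)^2\ge3/4$. By Markov's inequality, the set where $|e^{r/2}-1|>4\sqrt\eps$ has measure at most $1/4$. Outside this set we have $|r|\le16\sqrt\eps$, because $4\sqrt\eps\le1/2$ and $|\ln(1+u)|\le2|u|$ for $|u|\le1/2$. Thus $I=[-16\sqrt\eps,16\sqrt\eps]$ has $\nu(I)\ge1/2$. As $L/J\le(\ln J)/J\le J^{-1/2}\le\sqrt\eps$, inequality \eqref{eq:spread} applies and gives $1/2\le288k\sqrt\eps/L$.

\paragraph{Part (b).} If $D\ge L$, the claimed bound is below $1$ and there is nothing to prove. Otherwise $4D<4\ln J\le J^2$, so $\int e^{\gamma r}d\nu\ge3/(4D)$. Take $\rho=2\ln(4D)>2$ and $\gamma=1/\rho$. By \eqref{eq:moments},
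\[
\int_{r>\rho}e^{\gamma r}d\nu\le e^{-(1-\gamma)\rho}\int e^rd\nu\le e^{-\rho/2}=\frac1{4D}.
\]
Split $(-\infty,\rho]$ into the intervals $(-i\rho,(1-i)\rho]$ for $i\ge0$. Each has length $\rho\ge L/J$, and $e^{\gamma r}\le e^{1-i}$ on the $i$th one. By \eqref{eq:spread},
\[
\frac1{2D}\le\int_{r\le\rho}e^{\gamma r}d\nu\le\frac{9k\rho}L\sum_{i\ge0}e^{1-i}\le\frac{45k\rho}L .
\]
Rearranging completes the proof. \qed

\section{Proofs of Lemmas \ref{lem:implement} and \ref{lem:estimate}}

\begin{proof}[Proof of Lemma \ref{lem:implement}]
Fix an encoding of ballots as sequences of arms of a common length. This length can be polynomial in $M$ and $1/\eps$, since there are $8MQ$ offers. The robot calls each human that many times, declines every proposal, and decodes her ballot. Invalid sequences are read as one fixed ballot.

For each $h$, the robot then draws $B$ independent tokens. A token shows arm $a$ with probability $x_h(b)(a)/B$ and is blank otherwise. The robot calls $h$ another $MB$ times. It executes a proposal exactly when an unused token of hers shows that arm, and it then uses up that token. Finally it draws $a_R$ from $p(b)$.

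By proposing each arm $B$ times, $h$ uses all her nonblank tokens and gets $\langle R_h,x_h(b)+p(b)\rangle$ in expectation. Rewards are nonnegative, so no behavior after the ballot gives more. The other ballots do not depend on her actions. Hence a sincere ballot followed by these proposals is dominant. Against every strategy profile of the others, it is strictly better than any strategy that submits an insincere ballot with positive probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Fix $h$ and let $a_1$ be her favorite arm, which maximizes both $R_h$ and $\hat R_h$. The vectors $r=R_h/R_h(a_1)$ and $\hat r=\hat R_h/\hat R_h(a_1)$ lie in $[0,1]^M$. If $|r(a)-\hat r(a)|>1/Q$, some $\lambda\in\Gamma$ lies strictly between $r(a)$ and $\hat r(a)$. Then $R_h$ and $\hat R_h$ order the offers $(a,1)$ and $(a_1,\lambda)$ strictly and oppositely. This is impossible, since $b_h$ is sincere for both. Hence $\|r-\hat r\|_1\le M/Q$. As $\|r\|_1\ge1$,
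\[
\|R_h-\hat R_h\|_1=\left\|\frac r{\|r\|_1}-\frac{\hat r}{\|\hat r\|_1}\right\|_1\le\frac{2\|r-\hat r\|_1}{\|r\|_1}\le\frac{2M}Q\le\frac\eta M .
\]
Summing over $h$ gives $|\hat W(a)-W(a)|\le\eta N/M\le\eta W^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}

We need two elementary facts. The second is the usual argument for noisy maximization in differential privacy.

\begin{lemma}\label{lem:f}
For $t>0$ we have $(1-\eta)t\le f(t)\le t$, and $f(t)=\ell_s(t)$ for some $s\in\mathcal S\cap[t/2,2t]$.
\end{lemma}

\begin{proof}
The derivative of $\ell_s(t)$ in $s$ is $\ln(t/s)$. So $\ell_s(t)$ increases until $s=t$, where it equals $t$, and then decreases. Its maximum over $\mathcal S$ is thus at most $t$ and is attained within a factor $e^{\sqrt\eta}\le2$ of $t$. Some $s\in\mathcal S$ equals $te^{-u}$ with $0\le u\le\sqrt\eta$. For this $s$, $\ell_s(t)=te^{-u}(1+u)\ge t(1-u^2)\ge(1-\eta)t$.
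\end{proof}

\begin{lemma}\label{lem:noise}
Let $S(a)=d(a)+\tau Z_a$, with $d\in\R^M$ and $\tau>0$ fixed. For $u\ge0$, the expected number of arms with $S(a)\ge\max S-u\tau$ is at most $e^u$.
\end{lemma}

\begin{proof}
Let $\mu_a=\max_{a'\ne a}S(a')$, which is independent of $Z_a$. Arm $a$ is counted exactly when $S(a)\ge\mu_a-u\tau$. For every real $w$ we have $\Pr[Z_a\ge w-u]\le e^u\Pr[Z_a\ge w]$. So $a$ is counted with probability at most $e^u\Pr[S(a)\ge\mu_a]$. Ties have probability zero, so $\sum_a\Pr[S(a)\ge\mu_a]=1$.
\end{proof}

\paragraph{Incentives.} By \eqref{eq:rule},
\[
\langle R_h,x_h(b)+p(b)\rangle=\E_Z\langle R_h,Y_h\rangle+\langle R_h,\theta(b_h)\rangle .
\]
The menus of $h$ depend only on $b_{-h}$ and $Z$. A sincere ballot picks an offer of greatest worth from each of them, so it maximizes the first term. The second term is maximized exactly by the sincere ballots. This verifies the incentive hypothesis of Lemma~\ref{lem:implement}.

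\paragraph{Budget.} Fix any ballot profile. Quantities are at most $8$ and $\|\theta(b_h)\|_1\le1$, so $\|x_h(b)\|_1$ is at most $8$ times the expected number of menus of $h$.

There are at most $1+\log_2(2/\eta)$ values of $V$. By Lemma~\ref{lem:noise}, each contributes at most $e$ menus (M4) in expectation. At most three values satisfy $V<8C_h$. For these, the slopes in (M5) lie in $[\eta V/(2n),2V]$, so there are at most $1+\ln(4n/\eta)/\sqrt\eta$ of them. For $V\ge8C_h$ the slopes lie in $[V/16,2V]$, so there are at most $1+(\ln32)/\sqrt\eta$ of them. The expected number of menus is therefore at most
\[
3+3\left(1+\frac{\ln(4n/\eta)}{\sqrt\eta}\right)+\left(1+\log_2\frac2\eta\right)\left(e+1+\frac{\ln32}{\sqrt\eta}\right)
=O\!\left(\frac1{\sqrt\eps}\log\frac n\eps\right).
\]
Lemma~\ref{lem:implement} turns this bound on $\|x_h(b)\|_1$ into a budget that holds in every run.

\paragraph{Welfare.} We show that for every ballot profile,
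\begin{equation}\label{eq:goal}
\E_Z\,\hat W(a_R)\ge(1-12\eta)\hat W^* .
\end{equation}

\emph{Case 1: $C_h\le\eta\hat W^*$ for some $h$.} Then $\|\hat R_h\|_\infty\ge\hat W^*-C_h\ge(1-\eta)\hat W^*$, while $\|\hat R_i\|_\infty\le C_h\le\eta\hat W^*$ for all $i\ne h$. So $h$ picks her favorite arm in (M2), and every other human receives that arm in (M3). It is common, and its estimated welfare is at least $(1-\eta)\hat W^*$. This gives \eqref{eq:goal}.

\emph{Case 2: $C_h>\eta\hat W^*$ for every $h$.} Let $V$ be the power of two with $\hat W^*\le V<2\hat W^*$. Then $C_h\le V\le2C_h/\eta$ for every $h$, so all humans receive the menus for this $V$. Write $g=g_V$ and $\tau=\tau_V$. Let $a^*$ maximize the score
\[
S(a)=\sum_hg(\hat R_h(a))+\tau Z_a .
\]
By Lemma~\ref{lem:f}, $(1-\eta)t-\eta V/N\le g(t)\le t$ for all $t\ge0$. Therefore
\[
\hat W(a^*)+\tau\max_aZ_a\ge S(a^*)\ge(1-\eta)\hat W^*-\eta V .
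\]
Since $\E\max_aZ_a=\sum_{j\le M}1/j\le H$, we get
\begin{equation}\label{eq:loss}
\E[\hat W^*-\hat W(a^*)]\le\eta\hat W^*+2\eta V\le5\eta\hat W^* .
\end{equation}
Consider the events
\[
\mathcal E_1:\ \hat W(a^*)\ge\hat W^*/2,\qquad\qquad
\mathcal E_2:\ S(a)<S(a^*)-\eta\tau\ \text{ for all }a\ne a^* .
\]
In Lemma~\ref{lem:noise} with $u=\eta$, one arm is always counted, and at least two are counted when $\mathcal E_2$ fails. So $\mathcal E_2$ fails with probability at most $e^\eta-1\le2\eta$.

We claim that $a^*$ is common on $\mathcal E_1\cap\mathcal E_2$. Fix $h$, let $t=\hat R_h(a^*)$, and let $c$ be as in \eqref{eq:c}. Then $S(a)=c(a)+g(\hat R_h(a))\ge c(a)$ for every $a$, so
\begin{equation}\label{eq:near}
c^*\le S(a^*)=c(a^*)+g(t).
\end{equation}
If $g(t)\le\tau$, then $h$ receives $\{(a^*,1)\}$ in (M4) and picks $a^*$.

Suppose instead that $g(t)>\tau$. Then $g(t)=f(t)-\eta V/N$, and so
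\[
t\ge f(t)>\eta V/H+\eta V/N\ge\eta V/n .
\]
By $\mathcal E_1$ we also have $t\ge\hat W(a^*)-C_h\ge V/4-C_h$, and clearly $t\le\hat W^*\le V$. Choose $s\in\mathcal S\cap[t/2,2t]$ with $f(t)=\ell_s(t)$. These three bounds on $t$ show that $h$ receives the menu (M5) with slope $s$. By \eqref{eq:near}, $c^*-c(a^*)\le t\le2s$, so this menu contains an offer of $a^*$. That offer has positive worth under $\hat R_h$.

Let $a\ne a^*$ be an arm of the menu with $\hat R_h(a)>0$. We have $g\ge\ell_s-\eta V/N$ on $(0,\infty)$, with equality at $t$. Hence $\mathcal E_2$ gives
\[
c(a)+\ell_s(\hat R_h(a))<c(a^*)+\ell_s(t)-\eta\tau .
\]
Dividing by $s$ and exponentiating,
\[
e^{c(a)/s}\hat R_h(a)<e^{-\eta\tau/s}\,e^{c(a^*)/s}\hat R_h(a^*).
\]
Since $s\le2V$ and $M^2\ge2H$, we have $\eta\tau/s\ge\eta^2/(2H)\ge1/Q$. Rounding a quantity of at least $1$ up to $\Gamma$ multiplies it by a factor between $1$ and $1+1/Q\le e^{1/Q}$. Therefore $\lambda_a\hat R_h(a)<\lambda_{a^*}\hat R_h(a^*)$. The same holds trivially when $\hat R_h(a)=0$. As $b_h$ is sincere for $\hat R_h$, human $h$ picks $a^*$ from this menu. This proves the claim.

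On $\mathcal E_1\cap\mathcal E_2$ we thus have $\hat W(a_R)\ge\hat W(a^*)$. When $\mathcal E_1$ fails, $\hat W^*\le2(\hat W^*-\hat W(a^*))$. So in all cases
\[
\hat W^*-\hat W(a_R)\le2\bigl(\hat W^*-\hat W(a^*)\bigr)+\hat W^*\cdot\mathbb I[\mathcal E_2\text{ fails}].
\]
Taking expectations and using \eqref{eq:loss} gives \eqref{eq:goal}.

Under dominant strategies all ballots are sincere. By Lemma~\ref{lem:estimate} and \eqref{eq:goal},
\[
\E\,W(a_R)\ge(1-12\eta)(1-\eta)W^*-\eta W^*\ge(1-14\eta)W^*=\left(1-\frac\eps2\right)W^*\ge\frac{W^*}{1+\eps}.
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:tight}]
The upper bound is Theorem~\ref{thm:main}, since $n/\eps\le n^2$. If $n$ is below an absolute constant, the lower bound follows from $B\ge1$. Otherwise $M$ is also large, and we take $m=\lfloor\sqrt n\rfloor$ and $J=\lceil n\rceil$. Then $3\le m\le\min\{N,J\}$ and $\ln(m-1)=\Omega(\log n)$. Moreover,
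\[
\ln(4J^{4m})=O(\sqrt{\ln M}\,\ln\ln M)\le\tfrac12\ln M,
\]
so $M\ge4NJ^{4m}$. Apply Theorem~\ref{thm:lower}(a) if $\eps\le1/64$, and Theorem~\ref{thm:lower}(b) with $D=2$ otherwise. For the worst case over $N$, use $n\le H$ in Theorem~\ref{thm:main} and take $N=\lceil H\rceil$ in the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:small}]
For $\eps=1$, the rule \eqref{eq:rule} has distortion at most $2$ and budget $B_0=O(\log n)$. If $B<B_0$, put $\alpha=B/B_0$, and replace $x_h$ by $\alpha x_h$ and $p$ by $\alpha p+(1-\alpha)\ev_1$. Each utility changes by an increasing affine map, so Lemma~\ref{lem:implement} applies with budget $B$. The distortion is at most $2/\alpha$. The lower bound is Theorem~\ref{thm:lower}(b) with $m$ and $J$ as in the previous proof, and it is trivial for bounded $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:shared}}

In (a) and (b), the robot collects ballots and draws tokens for $x$ as in Lemma~\ref{lem:implement}, and it pulls the arms on the tokens itself. Let $\hat a$ maximize $\hat W$, and let $\bar\theta=\frac1N\sum_h\theta(b_h)$. For sincere ballots, Lemma~\ref{lem:estimate} gives $W(\hat a)\ge(1-2\eta)W^*\ge W^*/(1+\eps)$.

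\paragraph{Part (a).} Take $p=\ev_{\hat a}$ and $x=\one-\ev_{\hat a}+\bar\theta$, so that $\|x\|_1\le M$. Then $U_h=1+\langle R_h,\bar\theta\rangle$, which is maximized exactly by the sincere ballots.

\paragraph{Part (b).} Take $\eps=1$. Let $\mathrm{rk}_h(a)$ be the position of $(a,1)$ among the offers of quantity $1$ in $b_h$. We use the harmonic scores of \cite{boutilier}, $q(a)=\frac1{NH}\sum_h1/\mathrm{rk}_h(a)$, which satisfy $\|q\|_1\le1$. Put
\[
y=\frac{\one}M+\frac T2(q+\bar\theta),\qquad\alpha=\min\Bigl\{1,\frac T2q(\hat a)\Bigr\},\qquad p=\alpha\ev_{\hat a}+(1-\alpha)\frac{\one}M,\qquad x=y-p .
\]
Then $x\ge0$ and $\|x\|_1\le T$. Sincere ballots maximize $\langle R_h,q\rangle$ by the rearrangement inequality, so they are exactly the maximizers of $U_h=\langle R_h,y\rangle$. For sincere ballots $1/\mathrm{rk}_h(a)\ge R_h(a)$, and hence $q(\hat a)\ge W^*/(2NH)$. If $\alpha\ge1/2$, the expected welfare is at least $W^*/4$. Otherwise it is at least
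\[
\frac{T(W^*)^2}{8NH}+\frac N{2M}\ge\frac{W^*}2\sqrt{\frac T{MH}},
\]
by the inequality of arithmetic and geometric means.

\paragraph{Part (c).} We adapt the standard profile with distinct favorite arms \cite{boutilier}. Let $k=T+1$ and $\beta=\sqrt{k/M}\le1$. Then $N=\lceil\beta M\rceil\le M$, $k/N\le\beta$ and $N/M\le2\beta$. Give human $h$ the rewards $R_h=\beta\ev_h+(1-\beta)\one/M$, and let $y=x+p$ be the outcome. Since $\|y\|_1\le k$, some $h\le N$ has $y(h)\le\beta$. For this human, $\langle R_h,y\rangle\le\beta^2+k/M=2\beta^2$.

Change her rewards to $\ev_h$, and let $y'$ be the new outcome. Dominance for her original rewards gives $\beta y'(h)\le\langle R_h,y'\rangle\le2\beta^2$. So in the new profile, the final arm is $h$ with probability at most $2\beta$. In that profile arm $h$ has welfare at least $1$, and every other arm has welfare at most $\beta+N/M\le3\beta$. The expected welfare is thus at most $2\beta W^*+3\beta\le5\beta W^*$. \qed

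\end{document}
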